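# Optimal coupling bounds for branching processes and their diffusion limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the generation sizes of a Galton–Watson process with or without immigration (GWI) can be coupled with Feller's branching diffusion, assuming four offspring moments and two immigration moments. In the nearly critical diffusion limit, with population size and time horizon of order $m$ and under Feller's boundary condition, the maximal discrepancy can be kept at a number of individuals which is bounded in probability. For a critical transient GWI, the optimal almost sure discrepancy at generation $n$ lies between $\Delta\log\log n$ and $1000\,\Delta\log\log n$, where $\Delta$ is an explicit function of the second and third offspring moments. If $\Delta=0$, it is bounded. The same bounds hold in probability over the whole lifetime of a critical process with $n$ ancestors and no immigration. The couplings come from Hellinger integral bounds between the GWI and a small deformation of the diffusion.

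## 1. Introduction

For probability measures $P,Q$ with densities $p,q$ with respect to a measure $\mu$, the Hellinger integral of order $\lambda\in\,]0,1[$ and the Hellinger distance $d$ are given by
$$H_\lambda(P\|Q):=\int p^\lambda q^{1-\lambda}\,d\mu,\qquad d^2(P,Q):=\int(\sqrt p-\sqrt q)^2\,d\mu=2-2H_{1/2}(P\|Q).$$
They are related to the variation distance $\|P-Q\|:=\sup_A|P(A)-Q(A)|$ and to the relative entropy $I$ by
$$\|P-Q\|\le d,\qquad d^2\le2\|P-Q\|,\qquad d^2\le I(P\|Q).\tag{1}$$
Moreover, $d^2$ is convex and does not increase under measurable maps; see e.g. Liese and Vajda [17]. By the first inequality in (1), a bound on $d$ provides a coupling of $P$ and $Q$.

Kammerer and Stummer [9] compute or bound $H_\lambda$ for two GWI with Poisson offspring and Poisson immigration, and they follow these bounds while both processes converge to Feller-type diffusions. Here we take for $Q$ the law of the diffusion itself and ask how far a GWI is from its own diffusion limit.

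Weak convergence to this limit goes back to Feller [4]; for immigration see e.g. Kawazu and Watanabe [10], Wei and Winnicki [23] and [9, Section 5]. For local limit theorems at a single time, see Sharipov, Tarasov and Wachtel [22] and the references therein. Less is known about pathwise approximation. For geometric offspring, Knight's embedding [11] into Brownian local times leaves a discrepancy of order $\sqrt m$ in a population of size $m$. Kurtz [16] obtains the error $O(\log m)$ for density dependent chains from the theorem of Komlós, Major and Tusnády (KMT) [12]. His time interval, however, corresponds to a bounded number of generations, whereas Feller's limit requires $m$ of them.

The closest results concern other chains. For Euler schemes with $m$ steps, Alfonsi, Jourdain and Kohatsu-Higa [1] obtain the pathwise Wasserstein rate $m^{-2/3+\varepsilon}$. For linear diffusion coefficients, Clément and Gloter [2] improve this to $(\log m)/m$ by the KMT construction; see also Davie [3]. Konakov, Mammen and Woerner [14] and Konakov, Kucher and Mammen [13] compare Markov chains with diffusions in variation distance on a coarser time grid.

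This paper has the following main goals:

- **(MG1)** To show that Feller's approximation holds simultaneously at all generations with an error of $O(1)$ individuals in probability. After rescaling, this is the optimal rate $1/m$, without a logarithmic factor (Theorem 4.1).
- **(MG2)** To find the optimal rate on unbounded time horizons. For a critical GWI $X$ with offspring variance $\sigma^2$, third central offspring moment $\mu_3$ and immigration mean $\alpha>\sigma^2/2$, we prove that almost surely
$$\Delta\ \le\ \limsup_{n\to\infty}\frac{|X_n-Y_n|}{\log\log n}\ \le\ 1000\,\Delta,\qquad \Delta:=\frac{|2\mu_3-3\sigma^4|}{12\sigma^2}.\tag{2}$$
The left inequality holds for every coupling with the diffusion $Y$, and the right one for a suitable coupling. An analogue holds without immigration (Theorems 5.1 and 5.2).
- **(MG3)** To deduce limits of Hellinger integrals and Bayes risks for general offspring and immigration laws.

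For a non-Gaussian random walk, no coupling with Brownian motion improves on the order $\log n$, and that order requires an exponential moment. In contrast, (2) needs only four offspring moments, and the exponent four cannot be lowered. Our bounds hold in probability or almost surely. They are not bounds on Wasserstein distances.

We use several known ideas. That large generations reveal only a few offspring moments goes back to Lockhart [18] and Winnicki [24]. The dyadic scheme is that of KMT, and Davie [3] combines it with polynomial perturbations of Gaussian vectors. The new step is to stop the dyadic scheme at blocks of bounded or polylogarithmic length, to truncate it, and to remove the remaining error by a single Hellinger bound for the whole path.

Section 2 contains the setup and the basic distance bound, which is derived in Section 3. Sections 4, 5 and 6 treat (MG1), (MG2) and (MG3). The remaining proofs and auxiliary lemmas are in the Appendix.

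## 2. Process setup and first basic result

Consider the GWI
$$X_n=\sum_{k=1}^{X_{n-1}}\xi_{n,k}+\eta_n,\qquad n\in\mathbb N,$$
with deterministic $X_0$. The $\xi_{n,k}$ and $\eta_n$ are independent copies of $\mathbb N_0$-valued variables $\xi$ and $\eta$, and $\eta\equiv0$ is allowed. The span $h$ of $\xi$ is the greatest common divisor of the differences of its possible values. We compare $X$ with the nonnegative solution of
$$dY_t=(\alpha+(\beta-1)Y_t)\,dt+\sigma\sqrt{Y_t}\,dW_t\tag{3}$$
in two constellations.

**(C) The critical case.** Here $\xi$ is nondegenerate, $E\xi=1$, $E\xi^4<\infty$ and $E\eta^2<\infty$. We put $\beta=1$, $\alpha=E\eta$, $\sigma^2=\operatorname{Var}\xi$ and $\mu_3=E(\xi-1)^3$.

**(NC) The nearly critical case.** Here $X=X^{(m)}$, $\xi=\xi^{(m)}$ and $\eta=\eta^{(m)}$ depend on $m\in\mathbb N$. The $\xi^{(m)}$ have span $h$ and converge weakly to a nondegenerate law with span $h$, variance $\sigma^2$ and third central moment $\mu_3$. The families $(\xi^{(m)})^4$ and $(\eta^{(m)})^2$ are uniformly integrable, and
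$$m(1-E\xi^{(m)})\to\kappa\in\mathbb R,\qquad E\eta^{(m)}\to\alpha,\qquad \sqrt m\,(\operatorname{Var}\xi^{(m)}-\sigma^2)\to0.$$
We put $\beta=1-\kappa/m$.

In (C), "$x$ is large" means $x\ge x_*$ for a sufficiently large constant $x_*$. In (NC), it means that $x\in[m/B,Bm]$ for an arbitrary fixed $B>1$ and that $m$ is sufficiently large. Constants $C,c>0$ may depend on the given laws and on $B$, but not on $x$, $m$ or the block length $r$ below.

Let $\Delta$ be as in (2), and set
$$\gamma:=\frac{\mu_3}{3\sigma^4}-\frac12,\qquad\text{so that}\qquad\Delta=\frac{\sigma^2|\gamma|}2.$$
For critical Poisson, binary and geometric offspring, $\Delta$ equals $1/12$, $1/4$ and $0$, respectively. Error terms will be expressed through
$$\delta(x):=\frac1x+|\operatorname{Var}\xi-\sigma^2|+\frac{|E\eta-\alpha|+x|E\xi-\beta|+|E(\xi-E\xi)^3-\mu_3|}{\sqrt x},$$
$$\omega(x):=\delta(x)^2+x^{-3/2}\big(1+E(\xi\wedge\sqrt x)^5+E(\eta\wedge\sqrt x)^3\big).$$
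For large $x$, they have the following properties:

- **(p-i)** $\delta(x)\le Cx^{-1/2}$, $\ \omega(x)\le C/x$ and $x|\beta-1|\le C$. Doubling $x$ changes $\delta$ and $\omega$ by bounded factors.
- **(p-ii)** In (C), $\delta(x)=1/x$ and $\sum_l2^l\omega(2^l)<\infty$. This follows from $\sum_l2^{-l/2}(u\wedge2^{l/2})^{k+1}\le Cu^k$ for $k=2,4$.
- **(p-iii)** In (NC), $\sup_{x\in[m/B,Bm]}\omega(x)=o(1/m)$, by uniform integrability.

To remove the lattice, let $U_1,U_2,\dots$ be i.i.d., independent of $X$, with the triangular density $\Lambda(u)=h^{-1}(1-|u|/h)^+$. Put
$$V_k:=X_k+U_k,\qquad\text{so that}\qquad|V_k-X_k|\le h.$$
A pair $(x,r)$ is *admissible* if $x$ is large, $r\in\{2,4,8,\dots\}$ and $r\le x^b$. The absolute constant $b\in\,]0,1/12]$ is fixed in Section 3.3.

**Theorem 2.1.** *For every admissible $(x,r)$ there is a map $\Phi_{x,r}:\mathbb R^r\to\mathbb R^r$, $y\mapsto\hat y$, jointly measurable in $(x,y)$, with the following properties.*

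*(a) For all $y$, one has $\hat y_r=y_r$ and $\max_k|\hat y_k-y_k|\le500\,\Delta\log r$.*

*(b) If $Y_0=x$ and $X_0=j$ with $|j-x|\le h$, then*
$$d^2\big(\mathcal L(V_1,\dots,V_r),\ \mathcal L(\Phi_{x,r}(Y_1,\dots,Y_r))\big)\le C\Big(\frac1x+r\,\omega(x)\Big).$$

The point of (b) is that the term $1/x$ is incurred once per block rather than once per generation.

To concatenate blocks, fix a Borel set $\mathcal D\subset\mathbb N_0\times\mathbb R$ and a measurable rule $r(k,y)$ such that $(y,r(k,y))$ is admissible for all $(k,y)\in\mathcal D$. Divide the path of $Y$ by
$$\tau_0:=0,\qquad r_i:=r(\tau_i,Y_{\tau_i}),\qquad\tau_{i+1}:=\tau_i+r_i,$$
up to the first index $\nu\le\infty$ with $(\tau_\nu,Y_{\tau_\nu})\notin\mathcal D$. Let $\hat Y$ be obtained by applying $\Phi_{Y_{\tau_i},r_i}$ to the $i$th block, for every $i<\nu$.

**Corollary 2.2.** *Let $|X_0-Y_0|\le h$. Then $(X,V)$ and $Y$ can be coupled so that*
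$$P\big(V_k\ne\hat Y_k\text{ for some }1\le k\le\tau_\nu\big)\le C\sqrt\Sigma,\qquad\Sigma:=E\sum_{i<\nu}\Big(\frac1{Y_{\tau_i}}+r_i\,\omega(Y_{\tau_i})\Big).$$

The square root is taken after the summation. Coupling one block after another would give a sum of square roots, which is too large for our purposes.

## 3. Detailed analyses

Write $\phi$ for the standard normal density and $\mathrm{He}_k$ for the Hermite polynomials, so that $\mathrm{He}_3(z)=z^3-3z$. We use the increasing bijection $\rho(x):=2\operatorname{sgn}(x)\sqrt{|x|}/\sigma$ of $\mathbb R$. By Itô's formula, away from zero the process $\rho(Y)$ has diffusion coefficient one and drift
$$a(R):=\Big(\frac{2\alpha}{\sigma^2}-\frac12\Big)\frac1R+\frac{(\beta-1)R}2.$$

### 3.1. Detailed analysis of the increments

**Lemma 3.1.** *Let $x$ be large, $R=\rho(x)$, and $X_0=j$ with $|j-x|\le h$. Then $\rho(V_1)-R$ has a density of the form*
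$$\phi(z)\Big[1+\Big(a(R)+\frac{j-x}{\sigma\sqrt x}\Big)z+\frac\gamma R\,\mathrm{He}_3(z)+q(z)\Big]+f^*(z),\tag{4}$$
*where $\|q\|_{L^2(\phi)}\le C\delta(x)$ and $\|f^*\|_{L^1}\le C\omega(x)$. Furthermore,*
$$\sum_l|P(X_1=l+h)-P(X_1=l)|\le Cx^{-1/2}.\tag{5}$$

**Lemma 3.2.** *Let $Y_0=x$ be large, $R=\rho(x)$ and $1\le r\le x^{1/12}$. Then the law of $(\rho(Y_k)-\rho(Y_{k-1})-a(R))_{1\le k\le r}$ is within Hellinger distance $Cr/x$ of the standard Gaussian law on $\mathbb R^r$.*

Apart from the lattice term $j-x$, the first order difference between the two processes is therefore the cubic term in (4).

### 3.2. Producing the cubic term by a bounded displacement

Define the probability density
$$g_\varepsilon:=\phi\cdot\frac{(1+\varepsilon\,\mathrm{He}_3/2)^2}{1+3\varepsilon^2/2}.$$

**Lemma 3.3.** *There is an absolute constant $A\ge1$ such that for every $r=2^J\ge2$ there exists a smooth map $v:\mathbb R^r\to\mathbb R^r$, vanishing for $|z|>r^A$, with*
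$$\sum_{i=1}^rv_i=0,\qquad\max_k\Big|\sum_{i\le k}v_i\Big|\le400\log r.\tag{6}$$
*For a standard Gaussian vector $G$ and $|\varepsilon|\le r^{-A}$, it satisfies*
$$d\big(\mathcal L(G+\varepsilon v(G)),\,g_\varepsilon^{\otimes r}\big)\le A|\varepsilon|.$$

*Proof.* All constants in this proof are absolute. For a dyadic interval $I\subset I_0:=\{1,\dots,r\}$, put $s_I=|I|^{-1/2}\sum_{i\in I}z_i$. If $I$ has halves $I',I''$, put $e_I=|I|^{-1/2}(1_{I'}-1_{I''})$ and $t_I=\langle z,e_I\rangle$. Then $s_{I_0}$ and the $t_I$ are orthonormal coordinates, and $s_{I'},s_{I''}=(s_I\pm t_I)/\sqrt2$. Expanding the cubes gives
$$\frac{\mathrm{He}_3(s_{I'})}{|I'|^{1/2}}+\frac{\mathrm{He}_3(s_{I''})}{|I''|^{1/2}}=\frac{\mathrm{He}_3(s_I)+3s_I(t_I^2-1)}{|I|^{1/2}}.\tag{7}$$
Write $\operatorname{div}^*v:=\langle z,v\rangle-\operatorname{div}v$, and set
$$v^0:=\sum_{|I|\ge2}3|I|^{-1/2}s_It_I\,e_I.$$
Since $s_I$ is constant in the direction $e_I$, we have $\operatorname{div}^*(s_It_Ie_I)=s_I(t_I^2-1)$. Summing (7) over $I$ therefore yields
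$$\operatorname{div}^*v^0=\sum_{i=1}^r\mathrm{He}_3(z_i)-r^{-1/2}\mathrm{He}_3(s_{I_0}).\tag{8}$$

The coordinates of $v^0$ sum to zero. Put $N_k:=s_{I_0}^2+\sum_{I\ni k}t_I^2$. Along the intervals containing $k$, the recursion $s\mapsto(s\pm t)/\sqrt2$ gives, in Euclidean norms,
$$\|s\|\le|s_{I_0}|+(\|s\|+\|t\|)/\sqrt2,$$
and hence $\|s\|\le5\sqrt{N_k}$. The $k$th partial sum of $|I|^{-1/2}e_I$ lies in $[0,1/2]$ and vanishes unless $k\in I$. Consequently,
$$\Big|\sum_{i\le k}v_i^0\Big|\le\frac32\sum_{I\ni k}|s_It_I|\le8N_k.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ which equals $1$ on $]-\infty,0]$ and $0$ on $[1,\infty[$. Define
$$\theta:=\prod_{k=1}^r\chi(N_k-48\log r),\qquad v:=\theta v^0.$$
Then (6) holds. Since $|z|^2\le\sum_kN_k$, the radius of the support of $v$ is at most $r^C$. The same bound holds for $v$ and its first two derivatives.

Under the Gaussian law, $N_k$ is chi-squared with $J+1$ degrees of freedom, so $Ee^{N_k/4}=\sqrt{2r}\le r$. The event $\{\max_kN_k\ge48\log r\}$ thus has probability at most $r^{-10}$. The difference
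$$\operatorname{div}^*v-\operatorname{div}^*v^0=(\theta-1)\operatorname{div}^*v^0-\langle\nabla\theta,v^0\rangle$$
vanishes outside this event. It is bounded by $Cr(1+|z|)^3$, whose $L^4$-norm is at most $Cr^{5/2}$. Hölder's inequality and (8) give
$$\Big\|\operatorname{div}^*v-\sum_i\mathrm{He}_3(z_i)\Big\|_{L^2}\le C.\tag{9}$$

For $A$ large and $|\varepsilon|\le r^{-A}$, the map $z\mapsto y=z+\varepsilon v(z)$ is a diffeomorphism. The density of $G+\varepsilon v(G)$ relative to the Gaussian law is
$$\frac{\exp(\varepsilon\langle z,v(z)\rangle+\varepsilon^2|v(z)|^2/2)}{\det(\mathrm{Id}+\varepsilon Dv(z))}=1+\varepsilon\operatorname{div}^*v(y)+O(\varepsilon^2r^C),$$
uniformly in $y$. Its square root is $1+\frac\varepsilon2\operatorname{div}^*v+O(\varepsilon^2r^C)$.

The square root of the relative density of $g_\varepsilon^{\otimes r}$ is the modulus of
$$(1+3\varepsilon^2/2)^{-r/2}\prod_i\Big(1+\frac\varepsilon2\mathrm{He}_3(y_i)\Big).$$
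By orthogonality, this expression equals $1+\frac\varepsilon2\sum_i\mathrm{He}_3(y_i)+O(\varepsilon^2r)$ in $L^2$. Taking moduli does not increase distances, so (9) completes the proof. ∎

### 3.3. Proof of Theorem 2.1

Take $b=\min\{1/12,\,1/(4A+4)\}$, $R=\rho(x)$ and $\varepsilon=\gamma/R$. With $y_0:=x$, use the coordinates $z_k=\rho(y_k)-\rho(y_{k-1})-a(R)$. In these coordinates, let $\Phi_{x,r}$ be the map $z\mapsto z+\varepsilon v(z)$. This means
$$\rho(\hat y_k)=\rho(y_k)+\frac\gamma R\sum_{i\le k}v_i(z).$$
On the support of $v$ we have $\rho(y_k)=R+O(x^{1/4})$. Since $(\rho^{-1})'(R)=\sigma^2R/2$, assertion (a) follows from (6).

By Lemmas 3.2 and 3.3, the $z$-coordinates of $\Phi_{x,r}(Y_1,\dots,Y_r)$ have a law within Hellinger distance $Cx^{-1/2}$ of $g_\varepsilon^{\otimes r}$. It remains to compare the $z$-coordinates of $V$ with $g_\varepsilon^{\otimes r}$.

*Localization.* Given $X_k\le2x$, the moment assumptions and Markov's inequality show that $|X_{k+1}-X_k|>x^{7/8}/(2r)$ has probability at most $Cr^4x^{-3/2}$. Hence
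$$P\Big(\max_{k\le r}|X_k-j|>x^{7/8}/2\Big)\le Cr^5x^{-3/2}.\tag{10}$$
After enlarging the constants, Lemma 3.1 may be used at every point of $[x/2,2x]$.

*One step.* Put $V_0=x$, $U_0=x-j$, $\mathcal G_k=\sigma(V_1,\dots,V_k)$ and $\bar u_k=E[U_k\mid\mathcal G_k]$. Suppose that $|V_k-x|\le x^{7/8}$. Apply (4) at the point $V_k$ and average over the conditional law of $X_k$. Replacing $\rho(V_k)$ by $R$ changes the coefficients by $O(x^{-5/8})$. Given $\mathcal G_k$, the density $f$ of $\rho(V_{k+1})-\rho(V_k)$ is therefore $\phi(1+s+q)+f^*$, where
$$s=a(R)z+\varepsilon\mathrm{He}_3,\qquad\|q\|_{L^2(\phi)}\le C\Big(\delta(x)+x^{-5/8}+\frac{|\bar u_k|}{\sqrt x}\Big),\qquad\|f^*\|_{L^1}\le C\omega(x).$$
We use the elementary inequalities
$$\Big(\sqrt f-\sqrt{\phi\,(1+s+q)^+}\Big)^2\le|f^*|,\qquad\Big|\sqrt{(1+s+q)^+}-1-\frac s2\Big|\le C(s^2+|q|).$$
By Taylor's formula, $\sqrt{g_\varepsilon(\cdot-a(R))}$ is the modulus of a function within $L^2$-distance $C/x$ of $\sqrt\phi\,(1+s/2)$. We conclude that
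$$d^2\big(f,\,g_\varepsilon(\cdot-a(R))\big)\le C\big(\omega(x)+x^{-5/4}+\bar u_k^2/x\big).\tag{11}$$

*The lattice term.* Let $k\ge1$. Given $X_{k-1}$, the pair $(U_k,V_k)$ is independent of $\mathcal G_{k-1}$. Jensen's inequality thus gives $E|\bar u_k|\le E\big|E[U_k\mid V_k,X_{k-1}]\big|$. If $p$ denotes the conditional law of $X_k$ given $X_{k-1}$, the right side is the expectation of
$$\int\Big|\sum_l(y-l)\Lambda(y-l)p(l)\Big|\,dy.$$
The triangular density satisfies $u\Lambda(u)=K(u)-K(u+h)$ with $K(u)=u\Lambda(u)1_{[0,h]}(u)$. Summation by parts bounds the integral by $\frac h6\sum_l|p(l+h)-p(l)|$. Now (5), (10) and $|\bar u_k|\le h$ yield $E\bar u_k^2\le Cx^{-1/2}$ for $1\le k<r$. For $k=0$ we only use $\bar u_0^2\le h^2$.

Finally, apply the chain rule of Lemma A.1, with (11) if $|V_k-x|\le x^{7/8}$ and with $d^2\le2$ otherwise. The squared distance to $g_\varepsilon^{\otimes r}$ is at most
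$$C\big(r\omega(x)+rx^{-5/4}+x^{-1}+r^6x^{-3/2}\big).$$
Since $r\le x^{1/12}$, this proves (b). ∎

## 4. Coupling bounds in the diffusion limit

**Theorem 4.1.** *Assume (NC), $2\alpha\ge\sigma^2$, and $X_0^{(m)}=\lfloor mx_0\rfloor$ with $x_0>0$. Let $\widetilde Y$ solve*
$$d\widetilde Y_s=(\alpha-\kappa\widetilde Y_s)\,ds+\sigma\sqrt{\widetilde Y_s}\,dW_s,\qquad\widetilde Y_0=x_0.$$
*For every $t>0$ there are couplings of $X^{(m)}$ and $\widetilde Y$ for which the sequence*
$$D_m:=\max_{0\le k\le mt}\big|X_k^{(m)}-m\widetilde Y_{k/m}\big|,\qquad m\in\mathbb N,$$
*is tight. If $\Delta=0$, they can be chosen so that $P(D_m\le h)\to1$.*

**Remarks 4.2.** (i) No coupling achieves $D_m\to0$ in probability, because $X^{(m)}$ is integer-valued and the fractional part of $m\widetilde Y_{\lfloor mt\rfloor/m}$ is asymptotically uniform.

(ii) After a linear change of time, the Poisson approximations of [9, Section 5] satisfy (NC). For them, $2\alpha\ge\sigma^2$ is the condition given there for strict positivity of the limit.

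## 5. Unbounded time horizons

In this section $Y$ solves (3) with $\beta=1$.

### 5.1. Upper bounds

**Theorem 5.1.** *Assume (C).*

*(a) Let $2\alpha>\sigma^2$, and let $X_0,Y_0$ be arbitrary and fixed. There is a coupling with*
$$\limsup_{n\to\infty}\frac{|X_n-Y_n|}{\log\log n}\le1000\,\Delta\quad\text{a.s.}$$
*If $\Delta=0$, then under this coupling $|X_n-Y_n|\le h$ for all sufficiently large $n$, almost surely.*

*(b) Let $\eta\equiv0$ and $X_0=Y_0=n$. If $\Delta>0$, there are couplings with*
$$P\Big(\sup_{k\in\mathbb N_0}|X_k-Y_k|\le1000\,\Delta\log\log n\Big)\to1\qquad(n\to\infty).$$
*If $\Delta=0$, there are couplings for which the supremum is tight in $n$.*

### 5.2. Lower bounds

**Theorem 5.2.** *Assume (C), $\Delta>0$ and $\varepsilon\in\,]0,1[$. Put $N=n$ in the situation of Theorem 5.1(a), and $N=\infty$ in that of Theorem 5.1(b). For arbitrary couplings, which may depend on $n$,*
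$$P\Big(\sup_{k\le N}|X_k-Y_k|\le(1-\varepsilon)\Delta\log\log n\Big)\to0.$$
*In particular, in the first situation every coupling satisfies $\limsup_n|X_n-Y_n|/\log\log n\ge\Delta$ almost surely.*

The two logarithms have different origins. The information about the skewness grows like $T=\sum_k1/X_k$, which is of order $\log n$. This suffices to detect the skewness from increments exceeding $u\approx\sqrt{2\log T}$ standard deviations. Concealing it there requires a displacement of order $\Delta u^2$.

### 5.3. The role of the assumptions

**Proposition 5.3.** *Let $X_0,Y_0$ be fixed, $E\xi=1$, $\sigma^2=\operatorname{Var}\xi$, $\alpha=E\eta>0$ and $E\eta^2<\infty$. The following holds for arbitrary couplings.*

*(a) If $\xi,\eta$ are Poisson and $2\alpha<\sigma^2=1$, then $P(\max_{k\le n}|X_k-Y_k|\ge c\log n)\to1$ for some $c>0$.*

*(b) If $P(\xi>u)\asymp u^{-p}$ with $2<p<4$, then $P(\max_{k\le n}|X_k-Y_k|\ge n^s)\to1$ for every $s<2/p$.*

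We do not determine the exact constant in (2), nor the optimal rate on unbounded horizons when $0<2\alpha\le\sigma^2$.

## 6. Applications

Consider a hypothesis $\mathcal H$ and an alternative $\mathcal A$, each satisfying the assumptions of Theorem 4.1, with a common span. Unlike in [9, Section 5], the laws need not be Poisson and the limiting immigration rates may differ.

Let $r_m\to\infty$ be powers of two with $r_m=o(m)$; the growth may be arbitrarily slow. For $\bullet\in\{\mathcal A,\mathcal H\}$, let $P_\bullet^{(m)}$ be the law of the observations $(V_{ir_m})_{1\le i\le mt/r_m}$, and let $\widetilde P_\bullet$ be the law of the limit diffusion on $C[0,t]$. For prior-weighted losses $L_{\mathcal A},L_{\mathcal H}>0$, the Bayes risk is $\mathcal R(P,Q)=\int\min\{L_{\mathcal A}\,dP,\,L_{\mathcal H}\,dQ\}$.

**Corollary 6.1.** *For every $\lambda\in\,]0,1[$,*
$$H_\lambda\big(P_{\mathcal A}^{(m)}\|P_{\mathcal H}^{(m)}\big)\to H_\lambda\big(\widetilde P_{\mathcal A}\|\widetilde P_{\mathcal H}\big),\qquad\mathcal R\big(P_{\mathcal A}^{(m)},P_{\mathcal H}^{(m)}\big)\to\mathcal R\big(\widetilde P_{\mathcal A},\widetilde P_{\mathcal H}\big).$$

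## Appendix A. Proofs and auxiliary lemmas

### A.1. Tools

A coupling of functions of two processes is always extended to the processes themselves by regular conditional distributions.

The first lemma is a known type of inequality; see Kabanov, Liptser and Shiryaev [8] and Jayram [7]. We include a proof.

**Lemma A.1.** *Let $P,Q$ be laws of sequences with values in Polish spaces, generated by kernels $P_k,Q_k$ which give the law of the $k$th term given the past. Then*
$$d^2(P,Q)\le10\,E_P\sum_kd^2(P_k,Q_k).$$

*Proof.* Denote the expectation on the right by $S$. With densities $p_k,q_k$ of the kernels, put $M_n=\prod_{k\le n}\sqrt{q_k/p_k}$. Under $P$, the process $M^2$ is a supermartingale, and
$$E[M_k\mid\text{past}]=M_{k-1}\big(1-d^2(P_k,Q_k)/2\big).$$
For $\tau=n\wedge\inf\{k:M_k\ge2\}$ this gives $1-EM_\tau\le S$, and hence $E(M_\tau-1)^2\le2S$. Since $u\le2(u-1)^2$ for $u\ge2$,
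$$EM_n\ge EM_\tau-E[M_\tau;M_\tau\ge2]\ge1-5S.$$
Here $EM_n$ is the Hellinger integral of order $1/2$ of the first $n$ terms, and it converges to $H_{1/2}(P\|Q)$. ∎

**Lemma A.2.** *Let $P,Q$ be laws on a Polish metric space with metric $D$, and let $0<L_1\le\dots\le L_I$. Suppose that for each $i\le I$ some coupling satisfies $\Pr(D>L_i)\le2^{-i}$. Then a single coupling satisfies $\Pr(D\ge4^iL_i)\le4/i$ for all $i\le I$.*

*Proof.* Put $t_i=4^iL_i$, $\lambda_i=\sum_{j=i}^I1/t_j$ and $\psi(t)=\sum_{i\le I}\min(1,t/t_i)$. Let $f$ be 1-Lipschitz for the bounded metric $\psi\circ D$, and set
$$f_i(x)=\inf_y\{f(y)+\lambda_iD(x,y)\},\qquad1\le i\le I+1.$$
Since $\psi(t)\le i-1+\lambda_it$, we have $f-i+1\le f_i\le f$. Thus $f_1=f$, and $f_{I+1}$ is constant. The function $f_i-f_{i+1}$ takes values in $[0,i]$ and is $4/t_i$-Lipschitz for $D$. Using the $i$th coupling for this function gives
$$\Big|\int f\,d(P-Q)\Big|\le\sum_i(4^{1-i}+i2^{-i})<4.$$
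By Kantorovich–Rubinstein duality, some coupling satisfies $E\psi(D)\le4$. The claim follows because $\psi(t_i)\ge i$. ∎

We also need two facts about (3) with $\beta=1$. Put $\vartheta=2\alpha/\sigma^2$. Then $\rho(Y)$ is a Bessel process of dimension $2\vartheta$. The variable $2Y_t/(\sigma^2t)$ is gamma distributed with random shape $\vartheta+\Pi$, where $\Pi$ is Poisson with mean $2Y_0/(\sigma^2t)$; see Revuz and Yor [20, Chapter XI].

**(d-i)** If $\alpha>0$, then $Y_t/t$ converges in variation to a gamma law which does not depend on $Y_0$, and
$$P(Y_t\le y)\le e\Big(\frac{\vartheta y}{Y_0+\alpha t}\Big)^{\vartheta}.$$
The convergence holds because $P(\Pi=0)\to1$. The representation and $e^{-u}\le(1+u/\vartheta)^{-\vartheta}$ give $Ee^{-\lambda Y_t}\le(1+\lambda(Y_0+\alpha t)/\vartheta)^{-\vartheta}$, and the bound follows with $\lambda=1/y$.

**(d-ii)** If $\alpha=0$ or $\vartheta>1$, then uniformly in $Y_0$,
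$$E\,\#\{k\in\mathbb N_0:0<Y_k\le y\}\le Cy,\qquad y\ge1.$$
For $\vartheta>1$, sum the bound in (d-i), truncated at one. For $\alpha=0$, the Markov property reduces the claim to $Y_0\le y$. In that case the representation gives $P(0<Y_k\le y)\le\min\{1,Cy^2/k^2\}$.

### A.2. Proofs of Sections 2 and 3

**Proof of Corollary 2.2.** By Theorem 2.1(a), the block rule produces the same blocks for $\hat Y$ as for $Y$. Apply it also to $V$, with $V_0:=Y_0$. Regard both stopped paths as sequences of blocks, continued by a cemetery symbol.

Suppose that the previous blocks end at $(k,y)\in\mathcal D$, and let $r=r(k,y)$. By the strong Markov property, the next block of $\hat Y$ has the law of $\Phi_{y,r}(Y_1,\dots,Y_r)$ with $Y_0=y$. The law of the next block of $V$ is a mixture of the laws of $(V_1,\dots,V_r)$ with $X_0=j$, $|j-y|\le h$. We choose a version of the kernel for which this holds for every history.

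By convexity of $d^2$, the bound of Theorem 2.1(b) applies to these two kernels. Lemma A.1, with the expectation taken under the law of $\hat Y$, bounds the squared distance of the stopped paths by $C\Sigma$. Now use (1) and a maximal coupling. ∎

**Proof of Lemma 3.1.** *Truncation.* Let $\xi',\eta'$ be distributed as $\xi,\eta$ conditioned not to exceed $\sqrt x$. Using them changes the law of $X_1$ in variation by at most
$$jP(\xi>\sqrt x)+P(\eta>\sqrt x)\le C\omega(x).$$
We have $E\xi'^k-E\xi^k=O(x^{(k-4)/2})$ for $k\le4$, and $E\eta'-E\eta=O(x^{-1/2})$. Truncation therefore changes $\delta(x)$ by $O(1/x)$. Moreover, $x^{-3/2}E|\xi'-E\xi'|^5\le C\omega(x)$.

*Lattice expansion.* This step follows the classical Fourier argument; cf. Petrov [19, Chapter VII]. Let $S$ be a sum of $j$ independent copies of $\xi'$. It is carried by a coset $\mathbb L$ of $h\mathbb Z$. Put $s^2=\operatorname{Var}S$. Let $F$ be the characteristic function of $(S-ES)/s$, and let $\lambda_3=O(x^{-1/2})$ and $\lambda_4=O(1/x)$ be its third and fourth cumulants. Set
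$$\psi=\phi\Big(1+\frac{\lambda_3}6\mathrm{He}_3+\frac{\lambda_4}{24}\mathrm{He}_4+\frac{\lambda_3^2}{72}\mathrm{He}_6\Big),\qquad w_l=\frac{l-ES}s,\qquad c_l=P(S=l)-\frac hs\psi(w_l).$$
We claim that
$$\sum_{l\in\mathbb L}|c_l|\le C\omega(x).\tag{12}$$
With $\Gamma(t)=\sum_{l\in\mathbb L}c_le^{itw_l}$, the Cauchy–Schwarz inequality with weights $1+w_l^2$ and Parseval's identity give
$$\Big(\sum_l|c_l|\Big)^2\le C\int_{|t|\le\pi s/h}\big(|\Gamma|^2+|\Gamma'|^2\big)\,dt.$$
On this interval, Poisson summation shows that $\Gamma=F-\hat\psi+O(e^{-cx})$, and likewise for the derivatives.

For $|t|\le x^{1/10}$, Taylor's formula gives
$$\log F(t)=-\frac{t^2}2+\frac{\lambda_3(it)^3}6+\frac{\lambda_4(it)^4}{24}+O(\omega(x)|t|^5),$$
where the remainder has derivative $O(\omega(x)t^4)$. Exponentiating and using $x^{-3/2}\le\omega(x)$, we bound $F-\hat\psi$ and its derivative by $C\omega(x)(1+|t|)^Ce^{-t^2/2}$.

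For the remaining $t$, note that finitely many atoms determine the span $h$, and their probabilities are bounded below. Hence $|Ee^{iu\xi'}|\le e^{-cu^2}$ for $|u|\le\pi/h$. It follows that $F$, $\hat\psi$ and their derivatives are $O(\sqrt x\,e^{-ct^2})$. This proves (12).

Assertion (5) follows from (12), the smoothness of $\psi$ and (p-i), since convolution does not increase the sum in (5).

*Immigration and smoothing.* The density of $S+U_1$ at $y$ is $\sum_{l\in\mathbb L}P(S=l)\Lambda(y-l)$. The weights $h\Lambda(y-l)$ form a probability distribution on $\mathbb L$ with mean $y$. By (12), up to an $L^1$-error $C\omega(x)$, the density of $(V_1-x)/(\sigma\sqrt x)$ at $w$ is therefore
$$E\big[\theta\,\psi(\theta(w-Z_w))\big],\qquad\theta=\frac{\sigma\sqrt x}s=1+O(\delta(x)),\qquad Z_w=\frac{ES-x+\eta'+J_w}{\sigma\sqrt x},$$
for a variable $J_w$ with $|J_w|\le h$ and $EJ_w=0$. We have $|Z_w|\le C$, $EZ_w^2\le C/x$ and $EZ_w=a_0+O(\delta(x))$, where
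$$a_0=\frac{j-x+\alpha+(\beta-1)x}{\sigma\sqrt x}.$$
Taylor's formula turns this density into
$$\phi(w)\Big[1+a_0w+\frac{\mu_3}{6\sigma^3\sqrt x}\mathrm{He}_3(w)\Big]+O\big(\delta(x)e^{-w^2/3}\big).$$

*Change of scale.* The region $|z|>R^{1/3}$ has mass $O(\omega(x))$ and is absorbed into $f^*$. On its complement, $w=z+z^2/(2R)$ and
$$\phi(w)\,dw=\phi(z)\Big[1-\frac{\mathrm{He}_3(z)+z}{2R}+O\Big(\frac{1+z^6}{R^2}\Big)\Big]dz.$$
Substituting $\sqrt x=\sigma R/2$ gives (4) with $|q(z)|\le C\delta(x)e^{z^2/6}$. ∎

**Proof of Lemma 3.2.** On $[R/2,2R]$ we have $|a|\le Cx^{-1/2}$ and $|a'|\le C/x$. Extend $a$ from this interval to a continuous function $\bar a$ which is constant on either side. Let $d\bar R=\bar a(\bar R)\,dt+dW$ with $\bar R_0=R$. Up to time $r$, the processes $\bar R$ and $\rho(Y)$ agree except with probability $Ce^{-cx/r}$. By Girsanov's theorem, the relative entropy of $\bar R$ with respect to $R+a(R)t+W_t$ on $[0,r]$ is
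$$\frac12E\int_0^r\big(\bar a(\bar R_t)-a(R)\big)^2dt\le\frac{Cr^2}{x^2}.$$
The claim follows from (1). ∎

### A.3. Proofs of Sections 4 and 6

**Proof of Theorem 4.1.** The process $Y_s=m\widetilde Y_{s/m}$ solves (3). Fix $\varepsilon>0$. Since $2\alpha\ge\sigma^2$, the diffusion is strictly positive. We may thus choose $B$ such that $\widetilde Y$ stays in $[1/B,B]$ on $[0,t]$ with probability at least $1-\varepsilon$.

Apply Corollary 2.2 with $\mathcal D=\{k\le mt\}\times[m/B,Bm]$ and a constant block length $r$. By (p-iii),
$$\Sigma\le\Big(\frac{mt}r+1\Big)\Big(\frac Bm+r\cdot o(1/m)\Big)\longrightarrow\frac{Bt}r.$$
Choose $r$ so large that $C\sqrt{Bt/r}<\varepsilon$. For all large $m$ we obtain a coupling with
$$P\big(\tau_\nu>mt\ \text{ and }\ V_k=\hat Y_k\text{ for all }1\le k\le mt\big)\ge1-2\varepsilon.\tag{13}$$
On this event, $D_m\le h+500\Delta\log r$. If $\Delta=0$, it suffices to let $\varepsilon\to0$ slowly with $m$.

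In general, we obtain constants $L_1\le L_2\le\dots$ and integers $I(m)\to\infty$ for which the hypothesis of Lemma A.2 holds in the maximum norm. The resulting couplings satisfy $\limsup_mP(D_m\ge4^iL_i)\le4/i$ for every $i$. This is tightness. ∎

**Proof of Corollary 6.1.** In (13) we have $\hat Y_{ir}=Y_{ir}$, and $r$ divides $r_m$ for large $m$. Hence the variation distance between $P_\bullet^{(m)}$ and the law of $(m\widetilde Y_{ir_m/m})_i$ tends to zero.

The sampled diffusion laws have densities $E_\mu[d\widetilde P_\bullet/d\mu\mid\mathcal S_m]$, where $\mu=(\widetilde P_{\mathcal A}+\widetilde P_{\mathcal H})/2$ and $\mathcal S_m$ is generated by the sampled values. These densities converge in $L^1(\mu)$ to $d\widetilde P_\bullet/d\mu$. Indeed, bounded continuous path functionals are dense in $L^1(\mu)$, and polygonal interpolations converge uniformly because $r_m/m\to0$. Both $H_\lambda$ and $\mathcal R$ are uniformly continuous in the densities for the $L^1$-norm, which proves the claim. ∎

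### A.4. Proofs of Section 5

For $x\ge1$, let $r^*(x)$ be the smallest power of two which is at least $\max\{2,(\log x)^{3/2}\}$.

**Proof of Theorem 5.1(a).** Put $t_0=1$, $r_i=r^*(t_i)$ and $t_{i+1}=t_i+r_i$. The pair $(y,r_i)$ is admissible if and only if $y\ge y_i:=\max\{x_*,r_i^{1/b}\}$. Define $\hat Y$ by applying $\Phi_{Y_{t_i},r_i}$ to each block $]t_i,t_{i+1}]$ with $Y_{t_i}\ge y_i$ and leaving all other values unchanged. Then
$$|\hat Y_k-Y_k|\le500\Delta\log r^*(k)=(750+o(1))\,\Delta\log\log k.$$
It therefore suffices to couple $V$ and $\hat Y$ so that they eventually agree. By Goldstein's theorem [6], two random sequences admit such a coupling if the variation distance between the laws of their tails tends to zero. So we need to show that
$$\big\|\mathcal L((V_k)_{k>t_i})-\mathcal L((\hat Y_k)_{k>t_i})\big\|\to0.\tag{14}$$

Fix $\varepsilon>0$. By Seneta [21], $X_n/n$ converges weakly to a gamma law. Thus $P(X_n\ge c_\varepsilon n)\ge1-\varepsilon$ for some $c_\varepsilon>0$ and all large $n$. Take $n=t_{i_0}$ and condition on $X_n=j\ge c_\varepsilon n$. Let $Y'$ be the diffusion started from $j$ at time $n$. By (d-i),
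$$P(Y'_k\le y)\le C_\varepsilon(y/k)^\vartheta\qquad(k\ge n),$$
with $\vartheta>1$. This has three consequences, uniformly in $j$:
$$P(Y'_{t_i}<y_i\text{ for some }i\ge i_0)\le C_\varepsilon\sum_{i\ge i_0}(y_i/t_i)^\vartheta,$$
$$E\frac1{Y'_{t_i}}\le\frac{C_\varepsilon}{t_i},\qquad\sum_{i\ge i_0}r_iP(Y'_{t_i}\le2^{l+1})\le C_\varepsilon2^l.$$
Apply Corollary 2.2 from time $n$ on, stopping at the first inadmissible block. We get
$$\Sigma\le C_\varepsilon\sum_{k\ge n}\frac1{k(\log k)^{3/2}}+C_\varepsilon\sum_{l:\ 2^{l+1}\ge y_{i_0}}2^l\omega(2^l).$$
By (p-ii), this tends to zero as $i_0\to\infty$. So does the probability of stopping, because $y_i$ is polylogarithmic in $t_i$. For a sufficiently large fixed $i_0$, the conditional law of $(V_k)_{k>n}$ is therefore within variation distance $\varepsilon$ of the law of $(\hat Y'_k)_{k>n}$.

For each $j$, (d-i) gives $\|\mathcal L(Y'_{t_i})-\mathcal L(Y_{t_i})\|\to0$ as $i\to\infty$. By the Markov property, the same holds for the paths of $\hat Y'$ and $\hat Y$ after $t_i$. Averaging over $j$ shows that the upper limit in (14) is at most $2\varepsilon$. ∎

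**Proof of Theorem 5.1(b).** Apply Corollary 2.2 with $\mathcal D=\mathbb N_0\times[K,\infty[$, $K=2^{l_0}$ and $r(k,y)=r^*(y)$. If $Y_0=y\in[2^l,2^{l+1}[$ and $k<r^*(y)$, then $EY_k=y$ and $\operatorname{Var}Y_k=\sigma^2yk$. Hence $P(0<Y_k\le2^{l+2})\ge1/2$ for large $l$. By the Markov property and (d-ii),
$$E\sum_{i<\nu}r_i\,1\{2^l\le Y_{\tau_i}<2^{l+1}\}\le2E\,\#\{k:0<Y_k\le2^{l+2}\}\le C2^l.$$
It follows that, uniformly in $n$,
$$\Sigma\le C\sum_{l\ge l_0}\big(l^{-3/2}+2^l\omega(2^l)\big).$$
Given $\varepsilon>0$, choose $K$ so that the coupling fails with probability at most $\varepsilon$.

Both $X$ and $Y$ are nonnegative martingales in their own filtrations, where that of $X$ includes the $U_k$. When the block rule stops for $V$, respectively for $Y$, their values are below $K+h$. By the maximal inequality, each exceeds $(K+h)/\varepsilon$ afterwards with probability at most $\varepsilon$. Also, $P(\sup Y>n^2)\le1/n$. With probability at least $1-3\varepsilon-1/n$, therefore,
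$$\sup_k|X_k-Y_k|\le\max\big\{h+500\Delta\log r^*(n^2),\ (K+h)/\varepsilon\big\}.$$
If $\Delta>0$, use $\log r^*(n^2)\sim\frac32\log\log n$ and let $\varepsilon\to0$ slowly. If $\Delta=0$, apply Lemma A.2 in the space of null sequences with the supremum norm. ∎

**Proof of Theorem 5.2.** Add the independent variables $U_k$ to the given coupling. Put $R_k^X=\rho(V_k)$, $R_k^Y=\rho(Y_k)$ and $\ell=\log n$. Fix a Lipschitz function $\zeta$ with $1_{[0.2,\,0.3]}\le\zeta\le1_{[0.1,\,0.4]}$. Set $w(R)=\zeta(\log R/\ell)/R$ for $R>0$, and $w(R)=0$ otherwise. Then $|w'(R)|\le C/R^2$. For $\bullet\in\{X,Y\}$, define
$$T^\bullet=\sum_{k<N}w(R_k^\bullet)/R_k^\bullet.$$

*Step 1: the size of $T^Y$.* With probability tending to one,
$$c\,\ell\le T^Y\le\sum_k(R_k^Y)^{-2}\,1\{n^{0.1}/2\le R_k^Y\le2n^{0.4}\}\le\ell^{1+\varepsilon/4}.\tag{15}$$
For the last inequality, note that the sum has expectation at most $C\ell$ by (d-ii).

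For the first, observe that the Bessel process $\rho(Y)$ crosses $[n^{0.2},n^{0.3}]$ before time $N$ with probability tending to one. This follows from (d-i), respectively from extinction. Consider the levels $4^l$ for which $]4^l/2,\,2\cdot4^l[$ is contained in that range; their number is of order $\ell$. After first hitting $4^l$, the process remains in $]4^l/2,\,2\cdot4^l[$ for a time $16^l$ with a positive probability, which by scaling does not depend on $l$. Each such event is decided before the next level is hit, so these events are independent. Each occurrence contributes at least $1/4$ to $T^Y$. The law of large numbers gives (15).

*Step 2: counting large increments.* Define $u>0$ and $\lambda$ by
$$u^2=(2-\varepsilon)\log\ell,\qquad\lambda=(2-3\varepsilon/2)\,|\gamma|\log\ell.$$
Then $\phi(u)=(2\pi)^{-1/2}\ell^{-1+\varepsilon/2}$. With $p_u=\int_u^\infty\phi$ and $s\in\{0,\lambda\}$, put
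$$S^\bullet(s)=\sum_{k<N}w(R_k^\bullet)\Big(1\{R_{k+1}^\bullet-R_k^\bullet>u+s/R_k^\bullet\}-p_u\Big).$$
Let $\gamma^X=\gamma$ and $\gamma^Y=0$. We use Lemmas 3.1 and 3.2 together with $\int_u^\infty\mathrm{He}_3\,\phi=(u^2-1)\phi(u)$. Whenever $w(R_k^\bullet)\ne0$, the indicator has conditional expectation
$$p_u+\frac{\phi(u)}{R_k^\bullet}\big(\gamma^\bullet u^2-s+O(1)\big)$$
in the filtration of $(X,V)$, respectively of $Y$. The errors of order $(1+s^2)/(R_k^\bullet)^2$ have been absorbed here, since $R_k^\bullet\ge n^{0.1}$. Thus
$$S^\bullet(s)=\phi(u)\,T^\bullet\big(\gamma^\bullet u^2-s+O(1)\big)+M^\bullet(s),\tag{16}$$
where $M^\bullet(s)$ is a sum of martingale differences with predictable variation at most $C\phi(u)T^\bullet$. Stopping and Chebyshev's inequality give
$$P\big(|M^\bullet(s)|>\ell^{7\varepsilon/16},\ T^\bullet\le2\ell^{1+\varepsilon/4}\big)\le C\ell^{-\varepsilon/8}.\tag{17}$$
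These statements involve only the marginal laws.

*Step 3: comparison.* Suppose that (15) holds and that $|V_k-Y_k|\le L:=(1-\varepsilon)\Delta\log\ell+h$ for all $k\le N$. Whenever one of the two weights at time $k$ is nonzero,
$$|R_k^X-R_k^Y|\le(1+o(1))\frac{2L}{\sigma^2R_k^Y}.\tag{18}$$
Together with (15), this gives
$$\sum_{k<N}|w(R_k^X)-w(R_k^Y)|\le CLn^{-0.1}\ell^{1+\varepsilon/4}=o(1),$$
and likewise $T^X=T^Y+o(1)$.

If one of the two sequences increases at such a step, the right side of (18) also bounds their difference at time $k+1$. Moreover,
$$4L/\sigma^2=(2-2\varepsilon)|\gamma|\log\ell+O(1).$$
For large $n$, an increment above $u+\lambda/R_k^\bullet$ in one sequence therefore forces an increment above $u$ in the other. Hence
$$S^X(\lambda)\le S^Y(0)+o(1),\qquad S^Y(\lambda)\le S^X(0)+o(1).$$
Insert (16) and divide by $\phi(u)T^Y\ge c\ell^{\varepsilon/2}$. Outside the four exceptional events in (17), we obtain $|\gamma|u^2\le\lambda+C$. This is false for large $n$, because $|\gamma|u^2-\lambda=\frac\varepsilon2|\gamma|\log\ell$. The first assertion follows.

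For the second, suppose that the upper limit is below $\Delta$ with positive probability. Then for some $\varepsilon$, the event in the first assertion holds for all large $n$ with positive probability, which is a contradiction. ∎

**Proof of Proposition 5.3.** (a) Here $\vartheta=2\alpha<1$. The hitting time of zero from $y$ is distributed as $2y/Z$, where $Z$ is gamma with shape $1-\vartheta$; see Göing-Jaeschke and Yor [5].

Perform successive trials as follows. Wait until $Y$ hits zero, let $k$ be the first integer at least one time unit later, and end the trial at $k+1$. The durations have bounded moments of order $q=(1-\vartheta)/2$. Hence $\lfloor n^{q/2}\rfloor$ trials are completed before time $n$ with probability $1-O(n^{-q/2})$.

Conditionally on the earlier trials, each trial yields $Y_k\le1$ and $Y_{k+1}\ge(q/8)\log n$ with probability at least $c'n^{-3q/8}$, by the gamma representation. With probability tending to one, some $k<n$ therefore has these two properties.

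If the discrepancy is below $c\log n$ with $c<q/16$, then $X_k\le1+c\log n$ and $X_{k+1}\ge(q/16)\log n$. By the Poisson tail bound, the probability of this for any given $k$ is at most $(32ec/q)^{(q/16)\log n}$, which is at most $n^{-2}$ for small $c$. A union bound proves (a).

(b) We may assume $1/2<s<2/p$. The following statements hold with probability tending to one.

First, $X$ and $Y$ stay below $n\log n$ up to time $n$, by the submartingale maximal inequality. The exponential martingale inequality then gives $\max_{k<n}|Y_{k+1}-Y_k|\le n^s$.

Second, in every generation $k<n$, the families of size below $5n^s$ have total size at least $X_k-n^s$. Indeed, the truncation lowers the mean by $O(n^{1-s(p-1)}\log n)=o(n^s)$, and sums of independent nonnegative variables with bounded second moments have Gaussian lower tails.

Third, $\sum_{k<n}X_k\ge n^2/\log n$, because $X_{\lfloor n\,\cdot\rfloor}/n$ converges weakly to the diffusion (3) started from zero [23]. Since $sp<2$, one of these individuals has at least $5n^s$ children.

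In that generation, $X_{k+1}-X_k\ge4n^s$. The discrepancy at time $k$ or $k+1$ thus exceeds $n^s$. ∎
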